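# Profit Limits of Calibrated Algorithms Retrained on Prejudiced Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin (2022) compares the profits of two hiring algorithms trained once on the records of a prejudiced human. We ask how much a firm can gain by retraining and by choosing other algorithms, when the numbers of past and future applicants grow in proportion. In monotone environments, we compute the limiting regret of the retrained outcome predictor. Suppose the human's standard is at least the firm's break-even standard. Then no score that is calibrated on the pooled labeled records, and whose rejection sets have sublinear VC dimension, achieves less than $2(\sqrt2-1)\approx0.83$ times this regret. An example shows that the constant is sharp. For monotone scores the constant is $1$. Retraining also overturns Jin's ranking of the two algorithms at extreme prejudice.

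*Keywords: selective labels, calibration, bias reversal, retraining, profit*

## 1 Introduction

A firm that hands its hiring to an algorithm often trains it on the records of a human who may have been prejudiced. Jin (2022) studies what this does to profits, using two algorithms from Rambachan and Roth (2020). Algorithm $s_1$ predicts qualification among the people the human hired, and its scores rise with prejudice ("bias reversal"). Algorithm $s_2$ predicts the human's decision, and its scores fall with prejudice ("bias in, bias out"). Under regularity conditions, Jin finds that $s_1$ earns more below a unique level of prejudice and $s_2$ earns more above it.

There are two natural ways to improve the poor showing of $s_1$. Jin's firm observes the qualification of everyone it hires but never refits, so it could retrain. It could also choose from a larger space of algorithms, as Jin's closing remarks suggest. We determine how far these remedies go for algorithms that pass a *backtest*: the past hires whom the algorithm would now reject must not have been profitable in total. Every score calibrated on the labeled records passes this test.

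The obstacle is one of accounting. The human saw an interview that is absent from the data, so he found good workers even among documented types that are unprofitable on average. Those hires stand on the books as a profit. Before an algorithm can reject these types and pass the backtest, the firm must lose that profit again.

Let the human screen $n$ applicants and the firm $m$, where $m/n\to\rho\in(0,\infty)$. Let $g(\theta)$ be the profit the human earns per applicant of documented type $\theta$. Let $\delta(\theta)$ be the expected loss from hiring that type without an interview, and put $\Lambda=\mathbb E\min\{g^+,\rho\delta^+\}$. Informally, our results read as follows.

**Theorem 1.1** (Proposition 3.2, Theorems 3.3 and 3.4, Corollary 3.6).

1. *In a monotone environment, the retrained $s_1$ has regret $(\Lambda+o(1))n$.*
2. *Suppose the human's standard is at least the firm's break-even standard. In any environment, every backtested algorithm of VC dimension $o(n)$ has regret at least $(2(\sqrt2-1)\Lambda-o(1))n$. The constant is best possible, even for calibrated scores in monotone environments. For cutoff rules it is $1$.*
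3. *In a monotone environment, the retrained $s_1$ earns more than $s_2$ at all sufficiently high levels of prejudice, however small $\rho>0$ is.*

When the human and the firm have the same payoffs, the condition in part 2 covers every impartial or prejudiced human. The bound holds even if the firm knows the true distribution of applicants. It is a price of agreeing with the records, and a firm willing to fail the backtest can avoid it.

The closest work is Jin (2022), whose model we use, and Rambachan and Roth (2020), who explain why $s_1$ overpredicts. Lakkaraju et al. (2017) show that evaluation on labeled cases alone is misleading, and Jehiel (2018) derives overoptimism from the same kind of selection in a steady state. Work on greedy retraining mostly concerns good options that are abandoned and never tried again (Kilbertus et al. 2020; Jiang, Jiang and Pacchiano 2021; Banihashem et al. 2023), and Li, Raymond and Bergman (2025) document the value of exploration in hiring. Our loss comes instead from bad options that cannot be abandoned. Cheung and Lyu (2024) show that, without a bound on the bias, no bandit policy can uniformly improve on ignoring offline data. Our bound applies to a restricted class of policies, but it is linear in the size of the data set and holds in each fixed environment. That an optimistic estimate must be worked off by experience is familiar from optimistic initialization (Sutton and Barto 2018, §2.6). The sharp constant comes from averaging constraints against a dual solution, in the manner of Jain et al. (2003).

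Section 2 sets up the model, and Section 3 states the results on profits. Section 4 works out an example, and Section 5 concludes. Longer proofs are in the Appendix.

## 2 A Two-Stage Model with Retraining

### 2.1 Environment and Information Structure

Applicants in both stages are independent draws of $(\Theta,\Gamma,Q)$. Here $Q\in\{0,1\}$ is qualification, $\Theta$ is the documented signal, and $\Gamma$ is an interview that only the human sees. The signal $\Theta$ has law $F$ on an arbitrary measurable space. Write
$$\pi=\mathbb P(Q=1),\qquad \phi(\theta)=\mathbb P(Q=1\mid\Theta=\theta),\qquad \kappa=\mathbb P(Q=1\mid\Theta,\Gamma).$$

The firm gains $v_q>0$ from a qualified hire and loses $v_u>0$ from an unqualified one. In units of $v_q+v_u$, a hire pays $Q-\beta$, where $\beta=v_u/(v_q+v_u)$. Put $\delta=\beta-\phi$, and let $U=\{\delta>0\}$ be the set of unprofitable types. The highest profit per applicant attainable from $\Theta$ is $u^*=\int\delta^-\,dF$, where $x^\pm=\max\{\pm x,0\}$.

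### 2.2 First Stage: Human Prediction

The human screens $n$ applicants. He has payoffs $x_q>0$ and $-x_u<0$, and prejudice $\tau\in(-x_u,x_q)$. He hires when $\kappa x_q-(1-\kappa)x_u>\tau$, so his decision is
$$A=\mathbf 1\{\kappa>t\},\qquad t=\frac{x_u+\tau}{x_u+x_q}.$$
Let $\tau^\circ$ be the level at which $t=\beta$. It is zero when his payoffs equal the firm's. The data contain $(\Theta,A)$ for everyone and $Q$ for those hired.

Jin's two scores are $s_1(\theta,\tau)=\mathbb E[Q\mid\Theta=\theta,A=1]$ and $s_2(\theta,\tau)=\mathbb E[A\mid\Theta=\theta]$. The firm hires when its score exceeds $\beta$. Valued at the firm's payoffs, the human's profit per applicant of type $\theta$ is
$$g(\theta)=\mathbb E\big[(\kappa-\beta)\mathbf 1\{\kappa>t\}\mid\Theta=\theta\big]=s_2\,(s_1-\beta).\tag{1}$$
In particular, $g\ge0$ whenever $\tau\ge\tau^\circ$.

Our lower bound needs no further structure. The other results use the following assumption.

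**Assumption 2.1** (Monotone Environment). The signal $\Theta$ is uniform on $(0,1)$. Given $\Theta=\theta$, the posterior $\kappa$ has a positive density on $(0,1)$. For every $\tau$, the functions $\phi$, $s_1$ and $s_2$ are continuous and strictly increasing in $\theta$. Finally, $\phi(\theta^*)=\beta$ for some $\theta^*\in(0,1)$.

These are the monotonicity properties used by Jin (Lemma 3.2 and Assumption 3.3 there). We have relabeled $\Theta$ by its percentile and made continuity and support explicit.

### 2.3 Second Stage: Algorithmic Prediction

The firm meets $m$ applicants in turn. After $k$ of them, an *algorithm* chooses a rejection set $R_k$ and hires the next applicant if and only if $\Theta\notin R_k$. The choice may depend on all past data, on private randomness, and on the true environment. The qualification of each hire is observed.

The *labeled records* at time $k$ are the human's hires together with the firm's hires so far. Let $S_k(B)$ be the sum of $Q-\beta$ over the labeled records with $\Theta\in B$.

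**Definition 2.2** (Backtest). The *backtest loss* of an algorithm is $\mathrm{Bt}=\mathbb E\max_{k<m}S_k(R_k)^+$. The algorithm is *backtested* if $\mathrm{Bt}=0$.

A score is *calibrated* if, for each value $v$ that it takes on the labeled records, the records with score $v$ are qualified in proportion $v$. Rejecting the scores that are at most $\beta$ then gives $S_k(R_k)\le0$. The same inequality holds for any rule that maximizes profit on the labeled records over a class containing "hire everyone."

Some limit on complexity is needed, since a rejection set could otherwise be drawn around the individual records.

**Definition 2.3** (Simple Algorithm). An algorithm, indexed by $n$, is *simple* if its rejection sets lie in a nonrandom class $\mathcal C_n$ of VC dimension $o(n)$. We assume that suprema over $\mathcal C_n$ are measurable.

Let $h_k(\theta)=\#\{j<k:\theta\notin R_j\}$ count the rounds in which type $\theta$ would have been hired. Define
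$$M_k(B)=\int_B(ng-h_k\delta)\,dF.$$

**Lemma 2.4.** *Let $m=O(n)$, and let $\mathcal C_n$ have VC dimension $o(n)$. Under any algorithm, the error $\Delta_n=\max_{k\le m}\sup_{B\in\mathcal C_n}|S_k(B)-M_k(B)|$ satisfies $\mathbb E\Delta_n=o(n)$.*

*Proof.* See Appendix A. ∎

In a monotone environment, we estimate Jin's scores by isotonic least squares and refit after every applicant. The *retrained $s_1$* regresses $Q$ on $\Theta$ among the labeled records. The *retrained $s_2$* regresses the hiring decision on $\Theta$ among all applicants so far. A new applicant receives the fitted value of the nearest observation weakly above her signal, or $1$ if there is none.

The isotonic fit is the slope of the greatest convex minorant of the cumulative sums (Robertson, Wright and Dykstra 1988, Theorem 1.2.1). Hence the retrained $s_1$ is calibrated. Moreover, each algorithm rejects an interval $(0,T_k]$. The cutoff $T_k$ ends the longest initial segment of observations, ordered by $\Theta$, that minimizes the sum of (response $-\,\beta$). If that segment is empty, then $T_k=0$.

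**Lemma 2.5.** *The cutoff of the retrained $s_1$ never falls. The cutoff of the retrained $s_2$ never moves.*

*Proof.* See Appendix A. ∎

## 3 Profits

**Definition 3.1** (Regret). The *regret* of an algorithm is $mu^*$ minus its expected total profit:
$$\mathrm{Reg}=\mathbb E\int\big[h_m\delta^++(m-h_m)\delta^-\big]\,dF.\tag{2}$$

Its expected average profit is therefore $u^*-\mathrm{Reg}/m$. Define
$$\Lambda(\tau,\rho)=\int_U\min\{g^+,\rho\delta\}\,dF,\qquad W(\tau)=\int_Ug^+\,dF.$$
Thus $\Lambda\uparrow W$ as $\rho\to\infty$. For $\tau\ge\tau^\circ$, the quantity $nW$ is the human's expected total profit on the unprofitable types.

**Proposition 3.2.** *Under Assumption 2.1, fix any $\tau$ and let $n\to\infty$ with $m/n\to\rho\in(0,\infty)$. The retrained $s_1$ satisfies $\mathrm{Reg}/n\to\Lambda(\tau,\rho)$.*

*Proof.* See Appendix B. ∎

In other words, the firm keeps hiring each unprofitable type until it has lost what the human gained on that type, or until applicants run out. Our main result limits any improvement on this.

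**Theorem 3.3.** *Fix any environment and any $\tau\ge\tau^\circ$. Let $n\to\infty$ with $m/n\to\rho\in(0,\infty]$, and consider any simple algorithm.*

*(a) If $\rho<\infty$, then*
$$\liminf\frac{\mathrm{Reg}+\mathrm{Bt}}{n}\ \ge\ 2(\sqrt2-1)\,\Lambda(\tau,\rho).$$

*(b) Suppose $\rho<\infty$ and that, on every run, one of $R_0,\dots,R_{m-1}$ contains all the others, as for any cutoff rule. Then the lower limit is at least $\Lambda(\tau,\rho)$.*

*(c) If $\rho=\infty$, the lower limit is at least $W(\tau)$.*

*Proof.* See Appendix B. ∎

For backtested algorithms these are bounds on regret itself. In a monotone environment with $\tau\ge\tau^\circ$, part (b) makes the retrained $s_1$ asymptotically optimal among calibrated monotone scores. Part (a) says that giving up monotonicity removes at most a fraction $3-2\sqrt2\approx0.17$ of its regret. Part (c) says that a long-lived firm repays the human's gain in full.

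A score that is not monotone can run a deficit on hopeless types and then pool them with marginal types, one group after another. Two groups suffice to approach the bound.

**Theorem 3.4.** *Fix any payoffs, any $\tau\ge\tau^\circ$, any $\rho\in(0,\infty)$ and any $\eta>0$. There is an environment satisfying Assumption 2.1, Jin's monotone likelihood ratio property and $\pi<\beta$, in which $\Lambda(\tau,\rho)>0$ and some calibrated score achieves*
$$\lim\frac{\mathrm{Reg}}n\le\big(2(\sqrt2-1)+\eta\big)\Lambda(\tau,\rho)\qquad\text{as } n\to\infty,\ m/n\to\rho.$$
*Its rejection sets are unions of at most two intervals.*

*Proof.* See Appendix B. ∎

*Remark.* Neither simplicity nor the term $\mathrm{Bt}$ can be removed from Theorem 3.3. In a monotone environment, rejecting $(0,\theta^*]$ except for the recorded signals gives $\mathrm{Reg}=\mathrm{Bt}=0$. This uses at most $n+1$ intervals, a class of VC dimension $O(n)$. Alternatively, the firm can hire the first $\lceil\sqrt m\rceil$ applicants and fit a cutoff to them alone. This gives $\mathrm{Reg}=o(m)$ but fails the backtest.

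We now return to Jin's comparison, under Assumption 2.1. The limiting average profit of the retrained $s_1$ is
$$u_1(\tau,\rho)=u^*-\Lambda(\tau,\rho)/\rho.$$
As $\rho\downarrow0$, this tends to $u_1(\tau,0):=u^*-\int_{U\cap\{g>0\}}\delta\,d\theta$, which is Jin's expected profit of $s_1$.

For $s_2$, the first-stage cumulative sums divided by $n$ converge uniformly to $\int_0^z(s_2-\beta)\,d\theta$, which has a unique minimizer $z\in[0,1]$. By Lemma 2.5, the limiting average profit is Jin's
$$u_2(\tau)=\int_0^1(\phi-\beta)\mathbf 1\{s_2>\beta\}\,d\theta$$
for every $\rho$. It equals $u^*$ at the level $\tau_0$ defined by $s_2(\theta^*,\tau_0)=\beta$.

**Proposition 3.5.** *Under Assumption 2.1, fix $\rho\in(0,\infty)$. Then $u_1(\cdot,\rho)$ is continuous and less than $u^*$. It is nonincreasing up to $\tau^\circ$ and nondecreasing afterward, and it tends to $u^*$ at both ends of $(-x_u,x_q)$.*

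*Proof.* By (1), $g(\theta)$ is continuous in $t$, increasing for $t<\beta$ and decreasing for $t>\beta$. It tends to $-\delta(\theta)$ as $t\to0$ and to $0$ as $t\to1$. Apply dominated convergence to $\Lambda$. Finally, $s_1(\theta^*,\tau)>\phi(\theta^*)=\beta$, so $g>0$ near $\theta^*$ and $\Lambda>0$. ∎

The costliest records thus come from the human whose standard is exactly right for the firm, because he earns the most on every type.

**Corollary 3.6.** *Suppose Assumption 2.1 holds.*

*(a) For every $\rho\in(0,\infty)$, we have $u_1>u_2$ near both ends of $(-x_u,x_q)$ and $u_1<u_2$ near $\tau_0$.*

*(b) If $u_1(\tau,0)<u_2(\tau)<u^*$, there is a unique $\bar\rho\in(0,\infty)$ such that $u_1<u_2$ for $\rho<\bar\rho$ and $u_1>u_2$ for $\rho>\bar\rho$. If also $\tau\ge\tau^\circ$ and $0<\rho<\bar\rho$, then $s_2$ earns more in the limit than every backtested cutoff rule.*

*Proof.* By dominated convergence, $u_2$ is continuous, with limits $\pi-\beta$ and $0$ at the two ends. Both limits are below $u^*$, so (a) follows from Proposition 3.5.

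For (b), the function $\Lambda/\rho=\int_U\min\{g^+/\rho,\delta\}\,d\theta$ is continuous and nonincreasing in $\rho$, and it tends to zero. Once it is below its limit at $\rho=0$, the set $\{0<g/\rho<\delta\}$ has positive measure, so it decreases strictly. The last claim follows from Theorem 3.3(b). ∎

Jin's conclusion that $s_2$ wins at all high levels of prejudice therefore extends to no positive ratio $\rho$ once the firm retrains.

## 4 A Worked Example

We take the parameters of Jin's simulations: $x_q=x_u=v_q=5$, $v_u=6$, $\pi=1/2$ and $m/n=5$. Then $\beta=6/11$, $t=(5+\tau)/10$ and $\tau^\circ=5/11$.

To obtain closed forms, let $\Theta$ be uniform, and let $\kappa$ have conditional density $2[(1-\theta)(1-y)+\theta y]$ at $y\in(0,1)$. Let $\Gamma$ be the conditional percentile of $\kappa$. These densities are ordered by likelihood ratio, and Assumption 2.1 holds with $\phi=(1+\theta)/3$, $\theta^*=7/11$ and $u^*=8/363$. Integration gives
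$$s_2=(1-t)^2+2t(1-t)\theta,$$
$$g=(1-\theta)(1-t)^2\Big(\frac{1+2t}3-\beta\Big)+\theta\Big(\frac23(1-t^3)-\beta(1-t^2)\Big).$$

**Table 1.** Limiting average profit as a fraction of $u^*$, rounded to two decimals.

| Prejudice $\tau$ | $5/11$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $s_1$, never retrained | −2.06 | −2.06 | −2.06 | −2.06 | −2.06 |
| $s_2$, retrained or not | 0.98 | 0.79 | 0 | 0 | 0 |
| $s_1$, retrained | 0.59 | 0.60 | 0.65 | 0.73 | 0.85 |
| Upper bound for simple backtested algorithms | 0.66 | 0.67 | 0.71 | 0.78 | 0.88 |

The first row is constant because $s_1>t\ge\beta$, so everyone is hired. In the first two columns, imitating the human beats every simple backtested algorithm. In the last three, retraining reverses Jin's ranking.

## 5 Closing Remarks

When the human is at least as demanding as the firm, a simple algorithm must repay a definite part of his gains, either as real regret or as an apparent loss in the backtest. We found the sharp constant in this bound and showed that isotonic retraining is optimal among backtested cutoff rules in monotone environments. For fixed $m$, the benchmark $\int_U\min\{ng,m\delta\}\,dF$ is nondecreasing in $n$, so a larger archive does not relax the bound.

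We have not determined the optimal backtested algorithm for a lenient human, $\tau<\tau^\circ$. His records can contain losses that an algorithm may pool at no cost. Nor have we analyzed the retrained $s_1$ when $m/n\to\infty$, where sampling noise may push its cutoff permanently past $\theta^*$.

## Appendix

### Appendix A: Proofs from Section 2

**Proof of Lemma 2.4.** Let $N=n+m$, and let $V=o(n)$ bound the VC dimension, with $1\le V\le N$. We use two standard facts.

- For $0<\varepsilon<1$, there is a subfamily $\mathcal N\subset\mathcal C_n$ of size at most $e(V+1)(2e/\varepsilon)^V$ such that each $B\in\mathcal C_n$ has some $B'\in\mathcal N$ with $F(B\triangle B')\le\varepsilon$ (Haussler 1995).
- Suppose a class picks out at most $K$ subsets of any $N$ points. Among $N$ independent draws, the largest deviation of a set's count from its mean then has expectation $O(\sqrt{N\log 2K})$ (Devroye and Lugosi 2001, Theorem 3.1).

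For fixed $B$, the difference $S_k(B)-M_k(B)$ is the value after $n+k$ applicants of a martingale whose increments are bounded by $2$. The maximal Azuma inequality and a union bound give
$$\mathbb E\max_{k\le m}\max_{B'\in\mathcal N}|S_k(B')-M_k(B')|=O\big(\sqrt{N\log 2|\mathcal N|}\big)=o(n).$$

Next, $|M_k(B)-M_k(B')|\le N\varepsilon$. Also, $|S_k(B)-S_k(B')|$ is at most the number of applicants, hired or not, in $B\triangle B'$. By Sauer's lemma, the symmetric differences pick out at most $(eN/V)^{2V}$ subsets. These counts therefore exceed $N\varepsilon$ by at most a common error of expectation $O(\sqrt{NV\log(eN/V)})=o(n)$.

Thus $\mathbb E\Delta_n\le2N\varepsilon+o(n)$, and $\varepsilon$ was arbitrary. ∎

**Proof of Lemma 2.5.** A new labeled record lies above $T_k$. It leaves the partial sums up to $T_k$ unchanged, and none of these is smaller than the sum at $T_k$. The last minimizer for $s_1$ therefore cannot move left.

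For $s_2$, an applicant below the cutoff adds the term $-\beta$. This lowers the partial sum at the cutoff and all later ones by $\beta$, and it lowers no earlier one by more. An applicant above the cutoff adds $1-\beta$, which raises only later partial sums. In both cases the last minimizer is unchanged. ∎

### Appendix B: Proofs from Section 3

**Proof of Proposition 3.2.** Fix $w\in(0,\rho)$ and put $k=\lfloor wn\rfloor$. On $[\theta^*,1)$ we have $s_1>\phi\ge\beta$, so $g>0$. If $\theta<\theta^*$ and $g(\theta)\ge w\delta(\theta)$, then $s_1(\theta,\tau)>\beta$, so $g$ is strictly increasing on $[\theta,1)$ by (1). Since $\delta^+$ is nonincreasing, there is $\xi=\xi(w)\in[0,\theta^*]$ with
$$g-w\delta^+<0\ \text{ on }(0,\xi),\qquad g-w\delta^+>0\ \text{ on }(\xi,1).$$

Apply Lemma 2.4 to the class of intervals, and recall that $T_k$ minimizes $z\mapsto S_k((0,z])$. Fix $\eta>0$. If $T_k\ge\xi+\eta$, then $h_k\delta\le wn\delta^+$ gives
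$$0\ge S_k((\xi,T_k])\ge n\int_\xi^{\xi+\eta}(g-w\delta^+)\,d\theta-\Delta_n.$$
If $T_k\le\xi-\eta$, then $h_k=k$ above $T_k$ by Lemma 2.5, so
$$0\le S_k((T_k,\xi])\le n\int_{\xi-\eta}^{\xi}(g-w\delta^+)\,d\theta+1+\Delta_n.$$
Either event forces $\Delta_n$ to be of order $n$. Hence $T_k\to\xi(w)$ in probability.

The regret on applicant $k+1$ is $\mathbb E\int_{T_k}^{\theta^*}\delta\,d\theta$. Bounded convergence and Fubini's theorem now give
$$\frac{\mathrm{Reg}}n\to\int_0^\rho\!\int_0^{\theta^*}\delta\,\mathbf 1\{g>w\delta\}\,d\theta\,dw=\int_0^{\theta^*}\min\{g^+,\rho\delta\}\,d\theta.\qquad∎$$

The lower bound averages the backtests over time with a particular weight. Put $r=\sqrt2-1$ and $\sigma=1-r$, so that $r^2=1-2r$ and $\sigma^2=2r^2$. Define
$$\mu(w)=\begin{cases}1-(\sigma-w),&0\le w\le\sigma,\\ 1+2(w-\sigma),&\sigma\le w\le1.\end{cases}$$
This function is positive, and its integral is $1-\sigma^2/2+r^2=1$.

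**Lemma B.1.** *Let $Z\subset[0,1]$ be a finite union of intervals, and let $\ell(w)=|[0,w]\setminus Z|$, where $|\cdot|$ denotes length. For all $C,D\ge0$,*
$$D\,\ell(1)+\int_Z\big(C-D\,\ell(w)\big)\mu(w)\,dw\ \ge\ 2r\min\{C,D\}.$$

*Proof.* The left side equals $D\big(\ell(1)-\int_Z\ell\mu\big)+C\int_Z\mu$, and both coefficients are nonnegative. Since $\ell(1)=1-|Z|$, the left side is at least $(1-J)\min\{C,D\}$, where
$$J=\int_Z\big[1-(1-\ell)\mu\big]\,dw.$$
It suffices to prove $J\le r^2$. Put $a=\ell(\sigma)$, and split the integral at $\sigma$ as $J=J_1+J_2$.

*The part before $\sigma$.* Parametrize $Z\cap[0,\sigma]$ by $y=|Z\cap[0,w]|\in[0,\sigma-a]$, so that $w=y+\ell$. Here $\mu\le1$, and the integrand is
$$(1-\mu)+\ell\mu=\sigma-y-\ell+\ell\mu\le\sigma-y.$$
Therefore
$$J_1\le\frac{\sigma^2-a^2}2=r^2-\frac{a^2}2.\tag{3}$$

*The part after $\sigma$.* Put $b=|Z\cap[\sigma,1]|$ and $L=r-b\ge0$. Parametrize by $y=|Z\cap[\sigma,w]|\in[0,b]$. Then $\ell=a+\lambda$ and $w-\sigma=y+\lambda$ for some $\lambda=\lambda(y)\in[0,L]$. The integrand is
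$$1-(1-a-\lambda)(1+2y+2\lambda)=a-2(1-a)y+\lambda(2y+2\lambda+2a-1).$$
Since $2L-1=-r^2-2b$, the last term is at most $L\big(2a-r^2-2(b-y)\big)^+$. The expression in these parentheses is positive precisely on a final segment of $[0,b]$, of some length $z\in[0,b]$. Integrating gives
$$J_2\le ab-(1-a)b^2+Lz(2a-r^2-z)=aX-Y,$$
where $X=b+b^2+2Lz$ and $Y=b^2+Lz(r^2+z)$.

We claim that $Y\ge X^2/2$. Put $f=b-z\in[0,b]$. Since $1+b+L=\sqrt2$, we have $X=b(\sqrt2+L)-2Lf$. Expanding and using $b=r-L$,
$$Y-\frac{X^2}2=L\Big[Lb\Big(r-\frac b2\Big)+f(r^2-2L^2)+f^2(1-2L)\Big].$$
Now $L\le r<1/2$, so the last term in the bracket is nonnegative and the middle term is at least $-bL^2$. The bracket is thus at least $Lb(r-b/2-L)=Lb^2/2\ge0$, which proves the claim.

Hence $J_2\le aX-X^2/2\le a^2/2$. Adding (3) gives $J\le r^2$. ∎

**Proof of Theorem 3.3.** First let $\rho<\infty$. Put $\Delta'=\Delta_n+\max_{k<m}S_k(R_k)^+$, so that $M_k(R_k)\le\Delta'$ for every $k<m$. Outside $U$, the integrand $ng-h_k\delta$ is nonnegative because $g\ge0$. Therefore
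$$\int_{R_k\cap U}(ng-h_k\delta)\,dF\le\Delta'\qquad\text{for all }k<m.\tag{4}$$
Let $H=\int_Uh_m\delta\,dF$. By (2) and Lemma 2.4,
$$\mathrm{Reg}+\mathrm{Bt}\ge\mathbb E[H+\Delta']-o(n).\tag{5}$$
We bound $H+\Delta'$ on every run.

*(a)* For $\theta\in U$, let $Z_\theta$ be the union of the intervals $[k/m,(k+1)/m)$ for which $\theta\in R_k$. Let $\ell_\theta$ be the corresponding function in Lemma B.1. On such an interval, $\ell_\theta=h_k(\theta)/m$. Also $\ell_\theta(1)=h_m(\theta)/m$.

Multiply (4) by $\int_{k/m}^{(k+1)/m}\mu$ and sum over $k$. With $C=ng(\theta)$ and $D=m\delta(\theta)$, we obtain
$$H+\Delta'\ge\int_U\Big[D\,\ell_\theta(1)+\int_{Z_\theta}(C-D\,\ell_\theta)\,\mu\,dw\Big]dF\ge2r\int_U\min\{ng,m\delta\}\,dF.$$
Divide by $n$ and use (5).

*(b)* Let $R_k$ contain all the other rejection sets. Then $h_m=m$ outside $R_k$ and $h_m\ge h_k$ inside it. By (4),
$$H+\Delta'\ge\int_{R_k\cap U}ng\,dF+\int_{U\setminus R_k}m\delta\,dF\ge\int_U\min\{ng,m\delta\}\,dF.$$

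*(c)* Both $\mathrm{Reg}$ and $\mathrm{Bt}$ weakly decrease when the run is cut short. We may therefore replace $m$ by $\lfloor\rho'n\rfloor$ for any finite $\rho'>0$, and then (4) and (5) apply.

Let $y=1-h_m(\theta)/m$ be the fraction of rounds in which $\theta$ is rejected. Average (4) uniformly over $k$ and use $h_k\le h_m$. With $C$ and $D$ as before,
$$H+\Delta'\ge\int_U\big[D(1-y)^2+Cy\big]dF\ge\int_U\Big(C-\frac{C^2}{4D}\Big)^+dF.$$
The lower limit is thus at least $\int_U\big(g-g^2/(4\rho'\delta)\big)^+dF$. This increases to $W(\tau)$ as $\rho'\to\infty$. ∎

**Proof of Theorem 3.4.** *A family of environments.* Let $\Theta$ be uniform. Let $\phi:(0,1)\to(0,1)$ be continuous and strictly increasing, and let it cross $\beta$. Given $(\Theta,Q)$, let $\Gamma\sim N(Q-\frac12,1)$. Then $\operatorname{logit}\kappa=\operatorname{logit}\phi(\Theta)+\Gamma$, so the likelihood ratio is continuous and strictly increasing in both signals.

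Write $x=\operatorname{logit}\phi-\operatorname{logit}t$, and let $\Phi$ be the standard normal distribution function. Then
$$s_2=\phi\,\Phi(x+\tfrac12)+(1-\phi)\,\Phi(x-\tfrac12),\qquad \operatorname{logit}s_1=\operatorname{logit}t+x+\log\frac{\Phi(x+\frac12)}{\Phi(x-\frac12)}.$$
The first expression increases strictly with $\phi$. So does the second, because $1+(\log\Phi)''$ is the variance of a truncated normal and is therefore positive. Assumption 2.1 follows.

In this family $g=G(\phi)$, where $G$ is continuous on $[0,1]$ and positive on $(0,1]$, with $G(0)=0$ and $G(1)=1-\beta$. By the intermediate value theorem, there is $\phi_0\in(0,\beta)$ with
$$c:=G(\phi_0)=\rho(\beta-\phi_0)>0.$$

*A plan for a step function.* Put $a=1-\beta/2$ and $p=r/(1+r)$. Then $(1-p)r=p$ and $p(1+r)=(1-p)(1-r)=r$. For small $\varepsilon>0$, let
$$I=(0,a],\qquad B_1=(a,a+p\varepsilon],\qquad B_2=(a+p\varepsilon,a+\varepsilon].$$
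For the moment, take $\phi=0$ on $I$, $\phi=\phi_0$ on $B_1\cup B_2$, and $\phi=1$ elsewhere, with $g=G(\phi)$. Then $\Lambda=\varepsilon c$.

Define $w_0=O(\varepsilon)$ by $\rho\beta aw_0=(1+\varepsilon)p\varepsilon c$. At time $w=k/m$, the plan rejects
$$R(w)=\begin{cases}\emptyset,&w<w_0,\\ I\cup B_1,&w_0\le w<1-r,\\ I\cup B_2,&w\ge1-r.\end{cases}$$
Let $\ell_\theta(w)$ be the length of time up to $w$ during which the plan hires $\theta$. Uniformly in $k$ and $B$, the quantity $M_k(B)/n$ differs by $o(1)$ from the *balance*
$$\int_B\big(g-\rho\,\ell_\theta(k/m)\,\delta\big)\,d\theta.$$

From time $w_0$ onward, $I$ has balance $-(1+\varepsilon)p\varepsilon c$. While it is rejected, $B_1$ has balance at most $p\varepsilon c$. While it is rejected, $B_2$ has balance $(1-p)\varepsilon cr=p\varepsilon c$. Every nonempty $R(w)$ thus has balance at most $-p\varepsilon^2c<0$. At all times, the complement of $R(w)$ has balance at least $(1-\beta)\beta/2-O(\varepsilon)>0$.

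The plan's limiting regret, divided by $n$, is the sum of its losses on $I$, $B_1$ and $B_2$:
$$\varepsilon c\big[(1+\varepsilon)p+p(w_0+r)+(1-p)(1-r)\big]=\big(2r+O(\varepsilon)\big)\Lambda.$$
Fix $\varepsilon$ so small that this is strictly below $(2r+\eta)\Lambda$.

*Smoothing.* Replace the step function by a continuous, strictly increasing $\phi:(0,1)\to(0,1)$ that is close to it in $L^1$, and keep the same plan. Since $G$ is uniformly continuous, all balances change by a uniformly small amount. So do $\Lambda$ and the plan's regret. The strict inequalities above therefore persist. The new $\phi$ crosses $\beta$, and $\pi<\beta$ because the step function has integral at most $\beta/2$.

*The calibrated score.* At time $k$, put $R=R(k/m)$. If $S_k(R)\le0<S_k(R^c)$, score each of $R$ and $R^c$ by the qualification rate of its labeled records, using $0$ if $R$ has none. This score is calibrated and rejects exactly $R$. Otherwise, use the isotonic score, which is also calibrated.

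Apply Lemma 2.4 to the plan and the class of unions of at most three intervals. With probability tending to one, $S_k(R)\le0<S_k(R^c)$ holds for every $k<m$. The score then follows the plan throughout, so the two have the same limit of $\mathrm{Reg}/n$. ∎
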